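# ON DIVERGENCE AND FALSE CONVERGENCE OF THE MODIFIED GRAM-SCHMIDT IMPLEMENTATION OF CLASSICAL GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a numerically nonsingular system $Ax=b$, classical GMRES with modified Gram-Schmidt orthogonalization is known to reach, at some step, a backward error proportional to the machine precision $\varepsilon$. Experiments suggest that it then stagnates, whereas simpler GMRES may diverge. We prove that classical GMRES can diverge as well. We assume binary arithmetic with rounding to nearest, no underflow or overflow, and inner products that are either summed from left to right or correctly rounded. For every tolerance $\tau\le 1/32$ we construct systems of order 30 with $\kappa(A)\le 120\max\{1,64\tau/\varepsilon\}$ on which the method passes through backward stable iterates, later satisfies the usual stopping test, and returns a vector with an arbitrarily large residual and error. A second family of examples diverges without any near breakdown. Consequently, the known sufficient condition that $\tau$ exceed a multiple of $\varepsilon\kappa(A)$ is sharp up to a factor depending only on the dimension.

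**Key words.** linear systems, least squares problems, GMRES, modified Gram-Schmidt, stopping criteria, rounding errors

**AMS subject classifications.** 65F10, 65F25, 65G50

## 1. Introduction.

Let $Ax=b$ be a linear algebraic system with a nonsingular matrix $A\in\mathcal R^{N,N}$ and $b\neq0$, and take $x_0=0$. The GMRES method [11] minimizes the residual norm over the Krylov subspace $\mathrm{span}\{b,Ab,\dots,A^{n-1}b\}$. In its classical form it builds the Arnoldi basis $V_n=[v_1,\dots,v_n]$ and an upper Hessenberg matrix with $AV_n=V_{n+1}H_{n+1,n}$, and it sets

$$x_n=V_ny_n,\qquad \rho_n\equiv\big\|\,\|b\|e_1-H_{n+1,n}y_n\big\|=\min_y\big\|\,\|b\|e_1-H_{n+1,n}y\big\|. \tag{1.1}$$

The *Arnoldi residual norm* $\rho_n$ is a by-product of the QR-factorization of $H_{n+1,n}$. The usual implementation therefore forms $x_n$ only once, at the first step with

$$\rho_n\le\tau\|b\|, \tag{1.2}$$

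where $\tau$ is a given tolerance. We measure the quality of an approximation $z$ by its residual, its error, and its backward error

$$\chi(z)\equiv\|b-Az\|/(\|A\|\|z\|+\|b\|).$$

The Householder implementation [15] of classical GMRES is backward stable [4]. In the modified Gram-Schmidt implementation (MGS-GMRES) the computed basis loses orthogonality, but it stays well conditioned until the relative residual is near $\varepsilon\kappa(A)$ [6]. Paige, Rozložník and Strakoš [10] proved that, for a numerically nonsingular $A$, there *exists* a step $n\le N$ at which MGS-GMRES has a backward error proportional to $\varepsilon$. The later framework [2] has a conclusion of the same form.

What happens after that step? Liesen, Rozložník and Strakoš [9] compared classical GMRES with the simpler GMRES of Walker and Zhou [16]. They showed that the basis of simpler GMRES becomes ill-conditioned as the residual decreases, and they observed divergence of the coefficient vectors and of the true residuals; see also [8]. Their argument in favor of MGS-GMRES ends at the level $\varepsilon\kappa(A)$ [9, (5.12)]. In their experiment, however, its coefficient vectors remained bounded even after the basis had become numerically dependent [9, Figure 5.2]. Stagnation at the attained accuracy is also the picture in recent accounts [3, Section 3.3], [14]. One may therefore hope that the restriction to the level $\varepsilon\kappa(A)$ is an artifact of the analysis.

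We show that it is not. For every $\tau\le1/32$ there are systems of order 30 with

$$\kappa(A)\le120\max\{1,\,64\tau/\varepsilon\} \tag{1.3}$$

on which MGS-GMRES, stopped by (1.2), returns a vector with backward error at least $1/300$ and with an arbitrarily large residual and error. Earlier iterates of the same run are backward stable, in agreement with [10]. In a second family all subdiagonal entries of the computed Hessenberg matrix are at least $\|A\|/24$, so the failure is not caused by a near breakdown. Choosing $\tau=\varepsilon/32$ shows that the iterates can diverge even when $\kappa(A)\le120$. We know of no earlier example of this kind.

The rounding errors in these examples are those which the arithmetic actually commits. Examples with exactly determined rounding errors for CG and the Lanczos method were given by Sinha [12]. Defining a matrix through the Krylov basis it should produce is a familiar technique in exact arithmetic [5].

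Section 2 treats a bidiagonal least squares problem. Section 3 builds a matrix around this problem and bounds its condition number. Section 4 determines what MGS-GMRES computes for this matrix. Section 5 contains the main result, Theorem 5.2, and upper bounds which show its sharpness.

We write $\|\cdot\|$ for the 2-norm, $\kappa(\cdot)$ for the corresponding condition number, and $\sigma_{min}(\cdot)$ for the smallest singular value. The computed counterparts of the quantities in (1.1) carry bars. The algorithm is listed in the Appendix. Throughout the paper we make the following assumptions.

* The arithmetic is binary with $t\ge24$ digits, $\varepsilon=2^{-t}$, and rounding is to nearest with ties to even. There is no underflow or overflow.
* Each inner product, including each entry of a matrix-vector product, is either accumulated from left to right, or evaluated exactly and rounded once.

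The symbol $\langle k\rangle$ stands for some number between $(1+\varepsilon)^{-k}$ and $(1+\varepsilon)^k$, not necessarily the same at each occurrence. One rounding contributes a factor $\langle1\rangle$.

## 2. Basic relations for a bidiagonal least squares problem.

Let $p_0,\dots,p_\nu$ be orthonormal vectors, let $\alpha_k,\beta_k$ be positive powers of two, and consider

$$\min_{z_0,\dots,z_{\nu-1}}\Big\|p_0+\sum_{k=0}^{\nu-1}z_kg_k\Big\|,\qquad g_k\equiv\beta_kp_{k+1}-\alpha_kp_k. \tag{2.1}$$

Define

$$\lambda_0\equiv1,\quad \lambda_{k+1}\equiv\frac{\alpha_k}{\beta_k}\lambda_k,\quad \Lambda_k\equiv\sum_{i=0}^k\lambda_i^2,\quad z_k\equiv\frac1{\alpha_k\lambda_k}\Big(1-\frac{\Lambda_k}{\Lambda_\nu}\Big). \tag{2.2}$$

Comparing coefficients gives

$$p_0+\sum_{k=0}^{\nu-1}z_kg_k=\frac1{\Lambda_\nu}\sum_{k=0}^{\nu}\lambda_kp_k. \tag{2.3}$$

This vector is orthogonal to $g_0,\dots,g_{\nu-1}$. Hence the $z_k$ in (2.2) solve (2.1), and the residual norm is $\Lambda_\nu^{-1/2}$.

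Givens rotations and back substitution lead to the recurrences

$$\pi_k=\big((\gamma_{k-1}\alpha_k)^2+\beta_k^2\big)^{1/2},\quad \gamma_k=\frac{\gamma_{k-1}\alpha_k}{\pi_k},\quad \sigma_k=\frac{\beta_k}{\pi_k},\quad \phi_{k+1}=\sigma_k\phi_k, \tag{2.4}$$

$$\bar z_k=\big(\gamma_k\phi_k+(\sigma_k\alpha_{k+1})\bar z_{k+1}\big)/\pi_k, \tag{2.5}$$

for $0\le k<\nu$, with $\gamma_{-1}=\phi_0=1$ and $\bar z_\nu=0$. They contain no subtraction, and so they are accurate however ill-conditioned (2.1) may be.

**THEOREM 2.1.** *Suppose that (2.4)–(2.5) are evaluated in floating point arithmetic. Then the computed values satisfy*

$$\phi_\nu=\Lambda_\nu^{-1/2}\langle6\nu\rangle,\qquad \bar z_k=z_k\langle45\nu\rangle,\quad 0\le k<\nu.$$

*Proof.* Multiplications by $\alpha_k$ are exact, and $\pi_k^2=(\gamma_{k-1}^2\alpha_k^2+\beta_k^2)\langle4\rangle$. Each of the other three formulas in (2.4) holds up to a factor $\langle1\rangle$. Thus $\gamma_k^2+\sigma_k^2=\langle6\rangle$ and, by induction, $\gamma_k/\phi_{k+1}=\lambda_{k+1}\langle3k+3\rangle$. It follows that

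$$\phi_{k+1}^{-2}=\frac{\gamma_k^2+\sigma_k^2}{\phi_{k+1}^2}\langle6\rangle=\lambda_{k+1}^2\langle6k+12\rangle+\phi_k^{-2}\langle8\rangle.$$

A second induction gives $\phi_k^{-2}=\Lambda_k\langle12k\rangle$, which proves the first assertion.

Put $\psi_k\equiv\alpha_k\lambda_k\phi_k^2\bar z_k$ and $\psi_\nu\equiv0$. Formula (2.5) holds up to a factor $\langle3\rangle$. Using $\alpha_k\lambda_k=\beta_k\lambda_{k+1}$ and $\beta_k/\pi_k=\sigma_k\langle1\rangle$, we obtain

$$\psi_k=\big(\lambda_{k+1}\gamma_k\phi_{k+1}\phi_k^2+\psi_{k+1}\big)\langle6\rangle.$$

The first term in the parentheses equals

$$\lambda_{k+1}^2\phi_{k+1}^2\phi_k^2\langle3k+3\rangle=(\Lambda_k^{-1}-\Lambda_{k+1}^{-1})\langle27\nu\rangle.$$

Summing these positive terms yields $\psi_k=(\Lambda_k^{-1}-\Lambda_\nu^{-1})\langle33\nu\rangle$. Division by $\alpha_k\lambda_k\phi_k^2$ finishes the proof. ∎

Formula (2.2) suggests the construction. Suppose that the sequence $\lambda_k$ first grows, then falls to a tiny value, and finally grows beyond its first maximum. The residual norm then decreases, stagnates, and decreases again. In the last phase some coefficients $z_k$ become huge. We must find a well-conditioned matrix for which MGS-GMRES generates this ill-conditioned problem.

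## 3. Construction of the system and the size of its condition number.

Let $\eta\equiv\varepsilon/16$. Choose powers of two $\mu$ and $\theta$ and an integer $s\ge1$ with

$$\varepsilon\le\mu\le1,\qquad \theta\le1/2,\qquad \theta^s\le\eta.$$

Choose also powers of two $1/2=\omega_0\ge\omega_1\ge\cdots$ with the following properties.

* **(W1)** $\omega_{m-1}=\eta$ for some $m\ge2$, and $\omega_{k+i}\le2^{(3-i)/2}\omega_k$ for all $i,k\ge0$.
* **(W2)** Among the numbers $\theta^{2i}/4$ $(i\ge1)$ and $\omega_i^2$ $(i\ge0)$, those which are at least $\varepsilon$ have sum exactly one, and the others have sum at most $5\varepsilon/6$.

Two such choices are given in Section 5. Put $m_i\equiv m+is$ for $i=1,2,3$, take $L\ge m_3+m$, and let $N\equiv2L+2$. We assume $N\varepsilon\le10^{-3}$. The standard basis vectors of $\mathcal R^N$ are named, *in this order*,

$$p_L,\dots,p_1,p_0,\ q_0,q_1,\dots,q_L.$$

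Define $a=\sum a_kp_k$ and $c=\sum c_kq_k$ by

$$a_k=\begin{cases}\omega_{m-k},&1\le k\le m,\\ \theta^{k-m}/2,&m\le k\le m_2,\end{cases}\qquad c_k=\begin{cases}\theta^{m_3-k}/2,&m_1\le k\le m_3,\\ \omega_{k-m_3},&m_3\le k\le L,\end{cases}$$

with all other entries zero. In particular,

$$a_1=\eta,\quad a_m=c_{m_3}=\tfrac12,\quad a_{m_1}=c_{m_2}=\tfrac12\theta^s,\quad a_{m_2}=c_{m_1}=\tfrac12\theta^{2s}.$$

By (W2), both $\|a\|^2$ and $\|c\|^2$ lie in $[1,1+\varepsilon]$. For $0\le k\le L$ let

$$\alpha_k=\begin{cases}\mu,&k=0,\\ \theta,&m\le k\le m_3,\\ 1,&\text{otherwise},\end{cases}\qquad \beta_k=\begin{cases}a_k/a_{k+1},&1\le k<m,\\ c_{k+1}/c_k,&m_3\le k<L,\\ 0,&k=L,\\ 1,&\text{otherwise}.\end{cases}$$

Let $g_k$ be as in (2.1), and put $d_1\equiv q_1$ and $d_k\equiv\alpha_kq_k-\beta_{k-1}q_{k-1}$ for $2\le k\le L$. For $1\le k\le L$ these definitions give

$$a^Tg_k=0\quad(k\ne m_2),\qquad c^Td_k=0\quad(k\ne m_1),\qquad -a^Tg_{m_2}=c^Td_{m_1}=\tfrac12\theta^{2s+1}. \tag{3.1}$$

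We need three vectors obtained by deleting one tiny entry,

$$a'\equiv a-a_{m_2}p_{m_2},\qquad a''\equiv a-a_1p_1,\qquad c'\equiv c-c_{m_1}q_{m_1}.$$

The right hand side is $b\equiv p_0$. The matrix has six special columns,

$$\begin{aligned}Ap_0&=q_0,& Aq_0&=a,\\ Ap_m&=d_m+2c,& Aq_{m_2}&=g_{m_2}+a',\\ Ap_{m_1}&=d_{m_1}+c',\qquad& Aq_{m_3}&=g_{m_3}+2(g_0+a''),\end{aligned} \tag{3.2}$$

and its remaining columns are $Ap_k=d_k$ and $Aq_k=g_k$. The summands in each column have disjoint supports. Therefore every nonzero entry of $A$ is a signed power of two.

We record the products $Aa$ and $Ac$, with the terms in the order in which the coordinates are stored:

$$\begin{aligned}q_k^TAa&=(-\beta_ka_{k+1}+\alpha_ka_k)+\tfrac12\theta^sc'_k+c_k,&&1\le k\le L,\\ p_k^TAc&=(\beta_{k-1}c_{k-1}-\alpha_kc_k)+\tfrac12\theta^sa'_k+a_k,&&2\le k\le L,\\ p_1^TAc&=\tfrac12\theta^s\eta+1,\qquad p_0^TAc=-\mu.\end{aligned} \tag{3.3}$$

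All other entries are sums of zeros. By (3.1), the first parenthesis vanishes except for $k=m_2$, where it equals $\theta^{s+1}c_k$. The second vanishes except for $k=m_1$, where it equals $-\theta^{s+1}a_k$. Thus, *in each sum in (3.3), the terms before the last one add up to at most $\eta$ times the last one in modulus.* In particular,

$$\|Aa-c\|\le\eta\|c\|,\qquad \|Ac-a-g_0\|\le3\eta. \tag{3.4}$$

Denote by $A_1$ the matrix obtained for $\mu=1$. Then $A$ is $A_1$ with the row $p_0$ multiplied by $\mu$. The only nonzero entry in this row of $A_1$ is $-2$, in the column $q_{m_3}$.

**THEOREM 3.1.** *The matrices defined above satisfy $1\le\|A\|\le6$ and $\|A_1^{-1}\|\le20$. Consequently, $\|A^{-1}\|\le20/\mu$ and $\kappa(A)\le120/\mu$.*

*Proof.* The matrix $A_1$ maps the span of the $p_k$ into the span of the $q_k$ and conversely, so the two subspaces can be treated separately. Let $G$ be the $L$-by-$L$ lower bidiagonal matrix containing the coordinates of $g_1,\dots,g_L$ with respect to $p_1,\dots,p_L$. The coordinates of $d_1,\dots,d_L$ form $-G^T$, and $\|G\|\le2$. On either subspace the additional terms in (3.2) have squared Frobenius norm at most $14(1+\varepsilon)<16$. Hence $\|A\|\le\|A_1\|\le6$. Also $\|A\|\ge\|Ap_0\|=1$.

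Deleting row $m$ and column $m_3$ of $G$ leaves a block diagonal matrix with three blocks of the form $\pm(I-S)$. Here $S$ is a weighted shift whose weights are either all equal to $\theta$ or are consecutive quotients $\omega_{i+1}/\omega_i$. By (W1), $\|S^i\|\le\min\{1,2^{(3-i)/2}\}$, and so $\sum_{i\ge0}\|S^i\|<6.5$. Therefore

$$\|u\|\le6.5\|Gu\|\ \text{ if }u_{m_3}=0,\qquad \|u\|\le6.5\|G^Tu\|\ \text{ if }u_m=0. \tag{3.5}$$

The column $A_1p_0=q_0$ is orthogonal to all other columns. Consider a unit vector $u\in\mathrm{span}\{p_1,\dots,p_L\}$, and write $u=\xi a+u'$ with $u'_m=0$. Then $|\xi|\le2$ and $\|u'\|\le4$. By (3.2) and (3.4),

$$A_1u=(\xi+u'_{m_1})c-G^Tu'+f,\qquad \|f\|\le3\eta.$$

By (3.1), the component of $G^Tu'$ along $c$ has norm at most $\eta$. Hence both $|\xi+u'_{m_1}|$ and $\|G^Tu'\|$ are at most $W\equiv\|A_1u\|+5\eta$. Now (3.5) gives $\|u'\|\le6.5W$ and $|\xi|\le7.5W$. Thus $1\le15W$, which implies $\|A_1u\|\ge1/20$.

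Next consider a unit vector $u=\xi q_0+\zeta q_{m_3}+u'$, where $u'$ is a combination of the other $q_k$. Put $w\equiv A_1u$ and $w_0\equiv p_0^Tw=-2\zeta$. Then

$$w'\equiv A_1(\xi q_0+u')=(w-w_0p_0)+w_0\big(\tfrac12g_{m_3}+p_1+a''\big).$$

The vector in the last parenthesis has norm less than $\sqrt3$, so $\|w'\|\le2\|w\|$ by the Cauchy-Schwarz inequality. On the other hand, $w'=(\xi+u'_{m_2})a+Gu'+f$ with $\|f\|\le\eta$. The previous argument, now with $W\equiv2\|w\|+5\eta$, gives $\|u'\|\le6.5W$ and $|\xi|\le7.5W$. Since $|\zeta|\le W/4$, we get $1\le99W^2$, and again $\|w\|\ge1/20$. ∎

Null vectors of a bidiagonal matrix which concentrate where the two diagonals exchange dominance are well known from the Su-Schrieffer-Heeger model [13]. Here $a$ and $c$ are approximate left and right null vectors of $G$ of this type, and the special columns remove the resulting ill-conditioning.

## 4. The computation in finite precision arithmetic.

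We now apply MGS-GMRES to the system of Section 3.

### 4.1. The computed basis.

All products in the Arnoldi process will be products of signed powers of two or zeros, and hence exact. We use repeatedly that

$$\mathrm{fl}(\xi+\zeta)=\xi\quad\text{if $|\xi|$ is a power of two and }|\zeta|\le\eta|\xi|. \tag{4.1}$$

Up to a factor of two, only five long sums occur.

**LEMMA 4.1.** *The computed value of each of the inner products*

$$a^Ta,\qquad c^Tc,\qquad a^T(g_0+a''),\qquad a^T(g_{m_2}+a'),\qquad c^T(d_{m_1}+c')$$

*is exactly one.*

*Proof.* The nonzero terms of the first two sums are, in order,

$$\tfrac14\theta^{4s},\ \tfrac14\theta^{4s-2},\ \dots,\ \tfrac14\theta^2,\ \omega_0^2,\ \omega_1^2,\ \dots,$$

and they continue at least up to $\omega_{m-1}^2=\eta^2$. So they include all the numbers in (W2) that are at least $\varepsilon$. In the third sum the last term $\eta^2$ is replaced by $\eta$. In the fourth and fifth sums the first term is replaced by $-\theta^{2s+1}/2$ and $\theta^{2s+1}/2$, respectively.

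Split each sum into the initial terms smaller than $\varepsilon$, the middle terms which are at least $\varepsilon$, and the final terms smaller than $\varepsilon$. The positive small terms add up to at most $5\varepsilon/6+\eta<0.9\varepsilon$. A negative first term is compensated by the initial term $\theta^{2s}/4\ge\theta^{2s+1}/2$. The exact sum therefore lies in $[1,1+0.9\varepsilon]$, and it rounds to one.

For left to right summation we use the monotonicity of rounding. The computed partial sum is nonnegative once $\theta^{2s}/4$ has been added. After the initial terms it is at most $0.9\varepsilon(1+\varepsilon)^N\le\varepsilon$. The middle terms are multiples of $\varepsilon$. If $\Sigma<1$ is an exact partial sum of the middle terms, then $\Sigma$ and $\Sigma+\varepsilon$ are floating point numbers, and by induction the corresponding computed sum lies between them. The last middle term gives a value in $[1,1+\varepsilon]$, which rounds to one. The final terms leave this value unchanged. ∎

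Let $\bar h_n$ denote the $n$-th column of the computed Hessenberg matrix, extended by zeros.

**THEOREM 4.2.** *In the steps $n\le N$, the modified Gram-Schmidt Arnoldi process computes exactly the vectors*

$$\bar v_1,\bar v_2,\bar v_3,\dots\;=\;p_0,\ q_0,\ a,\ c,\ p_1,\ q_1,\ p_2,\ q_2,\ \dots, \tag{4.2}$$

*so that $\bar v_{2k+3}=p_k$ and $\bar v_{2k+4}=q_k$ for $k\ge1$. Furthermore,*

$$\bar h_1=e_2,\quad \bar h_2=e_3,\quad \bar h_3=e_4,\quad \bar h_4=-\mu e_1+e_3+e_5,$$

*and for $k\ge1$,*

$$\bar h_{2k+4}=-\alpha_ke_{2k+3}+\beta_ke_{2k+5}+\begin{cases}e_3,&k=m_2,\\ 2\bar h_4,&k=m_3,\\ 0,&\text{otherwise.}\end{cases} \tag{4.3}$$

*The column $\bar h_{2k+3}$ has nonzero entries in even rows only, and its subdiagonal entry is $\alpha_k$.*

*Proof.* We proceed by induction on the step. Orthogonalization against a standard basis vector sets one entry to zero without error. Inner products between a combination of the $p_k$ and a combination of the $q_k$ are exactly zero.

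Step 1 gives $q_0$. In step 2 we have $w=a$, all coefficients vanish, and the computed norm is one by Lemma 4.1. In (3.3) the pairs that cancel are added first and cancel exactly. Hence (4.1) and the observation following (3.3) show that

$$\mathrm{fl}(Aa)=c,\qquad \mathrm{fl}(Ac)=g_0+a''.$$

Step 3 is therefore like step 2, and it gives $c$.

In step 4 the orthogonalization against $p_0$ removes the entry $-\mu$ and leaves $p_1+a''$. The coefficient with respect to $a$ is one by Lemma 4.1. Subtracting $a$ leaves $\mathrm{fl}(1-\eta)p_1=p_1$.

In step $2k+3$ we have $w=Ap_k$. We claim that $w=d_k$ after the orthogonalization against $c$.

* For $k\ne m,m_1$ the coefficient is exactly zero by (3.1).
* For $k=m$ the vectors $d_m$ and $c$ have disjoint supports. The coefficient is two by Lemma 4.1, and $2c$ is removed exactly.
* For $k=m_1$ the coefficient is one by Lemma 4.1. The part $c'$ is removed exactly, and $\mathrm{fl}(\theta-c_{m_1})=\theta$.

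The remaining orthogonalizations remove the entry at $q_{k-1}$, if there is one, and leave $\alpha_kq_k$. Its normalization is exact.

In step $2k+4$ we have $w=Aq_k$, and there are again three cases.

* For $k\ne m_2,m_3$ the coefficient with respect to $a$ is exactly zero by (3.1), so $w=g_k$ is unchanged.
* For $k=m_2$ this coefficient is one. Subtracting $a$ leaves $g_k$, because $\mathrm{fl}(-\theta-a_{m_2})=-\theta$.
* For $k=m_3$ the support of $g_k$ is disjoint from those of $\bar v_1,\dots,\bar v_5$. The part $2(g_0+a'')$ is processed as in step 4, and the orthogonalization against $\bar v_5=p_1$ removes the remainder $2p_1$. This contributes $2\bar h_4$ and leaves $g_k$.

In each case the orthogonalization against $p_k$ leaves $\beta_kp_{k+1}$, which is normalized exactly. ∎

The basis (4.2) contains the two matrices $[a,p_1,\dots,p_k]$ and $[c,q_1,\dots,q_k]$. Each consists of one nearly normalized vector followed by orthonormal vectors, like the basis of simpler GMRES. By [9, (3.8)], the condition number of such a matrix is inversely proportional to the distance of its first column from the span of the others. Rounding errors have thus given classical GMRES the kind of basis that [9] identifies as the weakness of simpler GMRES.

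### 4.2. The computed coefficients.

From now on $\lambda_k$, $\Lambda_k$ and $z_k$ are given by (2.2), with the $\alpha_k$ and $\beta_k$ of Section 3.

**THEOREM 4.3.** *We have $\bar\rho_n=1$ for $n\le3$. Suppose that $n\in\{2\nu+2,2\nu+3\}$, where $\nu\ge1$ and $n\le N$. Then the entries of $\bar y_n$ with odd index vanish, and*

$$\bar\rho_n=\Lambda_\nu^{-1/2}\langle6\nu\rangle,\qquad e_{2k+4}^T\bar y_n=-z_k\langle45\nu\rangle,\quad 1\le k<\nu. \tag{4.4}$$

*If $\nu\le m_2$, then the last relation holds also for $k=0$, and $e_2^T\bar y_n=-e_4^T\bar y_n$.*

*Proof.* Call the rotation $(\xi,\zeta)\mapsto(\zeta,-\xi)$ an exchange. We first show by induction that all rotations with odd index are exchanges. An odd column has nonzero entries in even rows only. The earlier exchanges move these entries up by one row, so that each even rotation acts on two zeros. The new rotation is then determined by a zero and a positive power of two, and it is an exchange. The argument also shows that odd columns of the triangular factor have nonzero entries in odd rows only.

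Rotation 2 is an exchange as well. Together, rotations 1, 2 and 3 map $(u_1,u_2,u_3,u_4)$ to $(u_2,u_3,u_4,-u_1)$. They transform the right hand side into $-e_4$, and $\bar h_4$ into $e_2+\mu e_4+e_5$. Rotation 4 is therefore given by (2.4) with $k=0$. Since $\mu$ is a power of two, the computed values satisfy $\gamma_0=\mu\sigma_0$ exactly. Hence rotation 4 annihilates exactly the fifth entry of the additional term $2\bar h_4$ in (4.3). Both additional terms in (4.3) thus end up in rows 2 and 4, and they affect no later rotation.

For $k\ge1$, rotations $2k+2$ and $2k+3$ transform $-\alpha_ke_{2k+3}+\beta_ke_{2k+5}$ into

$$-\sigma_{k-1}\alpha_ke_{2k+2}+\gamma_{k-1}\alpha_ke_{2k+4}+\beta_ke_{2k+5}.$$

So rotation $2k+4$ is given by (2.4), and even columns of the triangular factor have nonzero entries in even rows only. The right hand side of the triangular system has the entry $-\mathrm{fl}(\gamma_k\phi_k)$ in row $2k+4$ and zeros elsewhere, and $\bar\rho_n=\phi_\nu$.

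It follows that the odd entries of $\bar y_n$ vanish. For $k\ge1$, back substitution in row $2k+4$ is (2.5) with $\bar z_k=-e_{2k+4}^T\bar y_n$. If $\nu\le m_2$, the additional terms in (4.3) have not yet appeared. Then row 4 is (2.5) with $k=0$, and row 2 reads $e_2^T\bar y_n+e_4^T\bar y_n=0$. Theorem 2.1 completes the proof. ∎

## 5. Numerical stability.

We now turn to the true residuals, and then compare the resulting lower bounds with upper bounds valid for all systems.

### 5.1. Convergence followed by divergence.

The definitions in Section 3 give

$$\lambda_k=\frac\mu\eta\cdot\begin{cases}\omega_{m-k},&1\le k\le m,\\ \theta^{k-m}/2,&m\le k\le m_3,\\ \theta^{3s+1}/(4c_k),&m_3<k\le L.\end{cases} \tag{5.1}$$

These are the three phases described at the end of Section 2.

**THEOREM 5.1.** *Consider the system of Section 3, and suppose that $K\equiv\eta\theta^{-s}\ge2^{10}$. Then*

$$\chi(\bar x_n)\le25n\varepsilon\qquad\text{for }2m+2\le n\le2m_2+3. \tag{5.2}$$

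*Moreover, if $n\le N$ and $\bar\rho_n\le\eta/(2\mu)$, then $n>2m_3+3$ and*

$$\frac{\|b-A\bar x_n\|}{\|b\|}\ge\frac K{45\mu},\qquad \frac{\|\bar x_n-x\|}{\|x\|}\ge\frac K{20}-1,\qquad \chi(\bar x_n)\ge\frac1{300}. \tag{5.3}$$

*Proof.* Let $\nu$ be as in Theorem 4.3. Since $\nu\varepsilon\le N\varepsilon/2\le5\cdot10^{-4}$, every factor $\langle46\nu\rangle$ lies between $1/1.025$ and $1.025$, and it differs from one by at most $47\nu\varepsilon$.

In (5.2) we have $m\le\nu\le m_2$. Put

$$\hat x\equiv z_0(q_0-c)-\sum_{k=1}^{\nu-1}z_kq_k.$$

No entry of this sum involves cancellation. By Theorems 4.2 and 4.3, each entry of $\bar x_n$ is the corresponding entry of $\hat x$ times $\langle46\nu\rangle$. Hence $\|\bar x_n-\hat x\|\le47\nu\varepsilon\|\hat x\|$.

We have $\Lambda_\nu^{1/2}\ge\lambda_m=\mu/(2\eta)\ge8$, and so $63/(64\mu)\le z_0\le1/\mu$. By (2.3) and (3.4),

$$\|b-A\hat x\|=\Big\|p_0+\sum_{k=0}^{\nu-1}z_kg_k+z_0(Ac-a-g_0)\Big\|\le\frac{2\eta}\mu+\frac{3\eta}\mu\le6\eta\|\hat x\|.$$

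As $\|A\|\ge1$, this gives $\chi(\bar x_n)\le(6\eta+47\nu\varepsilon)/0.97\le50\nu\varepsilon$, which proves (5.2).

Now suppose that $\bar\rho_n\le\eta/(2\mu)$. Then $n\ge4$, and (4.4) gives $\Lambda_\nu\ge3.9\mu^2/\eta^2$. By (5.1), (W2) and $\mu/\eta\ge16$,

$$\Lambda_{m_3}\le1+(1+\varepsilon)\mu^2/\eta^2\le1.01\mu^2/\eta^2.$$

Hence $\nu>m_3$, and $\Lambda_k/\Lambda_\nu\le0.26$ for $k\le m_3$.

For $1\le k<m_1$ we have $c_k=0$, so $q_k^T\bar x_n=e_{2k+4}^T\bar y_n$ without rounding error. We use this for $k=m_1-1$, where $\alpha_k\lambda_k=\mu/(2K)$, and for $k=1$, where $\alpha_k\lambda_k=\mu$. From (2.2) and (4.4),

$$\|\bar x_n\|\ge\frac{0.74}{1.025}\cdot\frac{2K}\mu\ge\frac K\mu,\qquad |q_1^T\bar x_n|\le\frac{1.025}\mu\le\frac{1.025}K\|\bar x_n\|. \tag{5.4}$$

The row $p_1$ of $A$ is $(\eta q_0-q_1+\eta q_{m_2}+2q_{m_3})^T$. Therefore

$$2|q_{m_3}^T\bar x_n|\le\|A\bar x_n\|+(1.025/K+2\eta)\|\bar x_n\|.$$

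Together with Theorem 3.1 this yields

$$\tfrac1{20}\|\bar x_n\|\le\|A_1\bar x_n\|\le\|A\bar x_n\|+2|q_{m_3}^T\bar x_n|\le2\|A\bar x_n\|+0.0011\|\bar x_n\|.$$

Since $\|b\|=1\le\|\bar x_n\|/K$, we obtain $\|b-A\bar x_n\|\ge\|\bar x_n\|/45$. The three bounds in (5.3) now follow from (5.4), $\|x\|\le20/\mu$ and $\|A\|\le6$. ∎

The proof applies also if the rotations, the back substitution and the product $\bar V_n\bar y_n$ are evaluated exactly. Higher precision in these parts of the algorithm therefore does not help.

It remains to choose the parameters so that the stopping test is eventually satisfied.

**THEOREM 5.2.** *Assume the arithmetic described in Section 1, and let $0<\tau\le1/32$ and $M\ge1$. Then there are a matrix $A$ satisfying (1.3), whose nonzero entries are signed powers of two, and a standard basis vector $b$ with the following properties. MGS-GMRES with $x_0=0$ first satisfies (1.2) at a step $n<N$, and*

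$$\|b-A\bar x_n\|\ge M\|b\|,\qquad \|\bar x_n-x\|\ge M\|x\|,\qquad \chi(\bar x_n)\ge1/300.$$

*At some earlier step $k$ it has $\chi(\bar x_k)\le25k\varepsilon$. The system can be chosen in either of two ways.*

(a) *The order is $N=30$.*

(b) *The order satisfies $N\le N_0\equiv16t+12\log_2M+2\log_2(1/\tau)+200$, and $\bar h_{i+1,i}\ge\|A\|/24$ for all $i\le n$. Here we assume $N_0\varepsilon\le10^{-3}$.*

*Proof.* Let $\mu$ be the largest power of two not exceeding $\min\{1,\varepsilon/(32\tau)\}$. Then $\varepsilon\le\mu\le1$, $\tau\le\eta/(2\mu)$, and $1/\mu\le\max\{1,64\tau/\varepsilon\}$. Let $K$ be the smallest power of two with $K\ge2^{10}M$. By Theorems 3.1, 4.3 and 5.1, it suffices to find admissible parameters with $\theta^s=\eta/K$ and $\lambda_{L-1}\ge2/\tau$, because then $\bar\rho_{N-2}\le\tau$.

(a) Take $s=1$, $\theta=\eta/K$, $L=14$, and

$$(\omega_0,\omega_1,\dots)=\big(\tfrac12,\tfrac12,\tfrac12,\tfrac12,\ \eta,\ \omega_5,\ \tfrac12\omega_5,\ \tfrac14\omega_5,\dots\big),$$

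where $\omega_5\le\tau\theta^4$ is a power of two. Three quotients $\omega_{i+1}/\omega_i$ equal one and the others are at most $1/2$. Hence (W1) holds, with $m=5$ and $m_3=8$. In (W2) the large numbers are four copies of $1/4$, and the others add up to at most $3\eta^2$. By (5.1), $\lambda_{13}=\mu\theta^4/(4\eta\omega_5)\ge4/\tau$.

(b) Take $\theta=1/2$ and $s=t+4+\log_2K$. With $\ell\equiv\lfloor t/2\rfloor$, let

$$\omega_0=\tfrac12,\qquad \omega_{2i-1}=\omega_{2i}=2^{-i}\ \ (1\le i\le\ell),\qquad \omega_{2\ell+1}=2^{-\ell},\qquad \omega_i=2^{\ell-i}\ \ (i\ge2\ell+2).$$

The numbers $2^{i/2}\omega_i$ lie in $[1/2,\sqrt2]$ for $i\le2\ell+2$, and they decrease afterwards. This gives (W1), with $m=t+\ell+5$. Since $\varepsilon\le4^{-\ell}\le2\varepsilon$, the two sums in (W2) are

$$3\sum_{i=1}^\ell4^{-i}+4^{-\ell}=1\qquad\text{and}\qquad \big(\tfrac13+\tfrac1{12}\big)4^{-\ell}\le\tfrac56\varepsilon.$$

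Put $j\equiv3s+\ell+\lceil\log_2(1/\tau)\rceil$ and $L\equiv m_3+j+1$. Then $L\ge m_3+m$, and

$$L\le8t+30+6\log_2K+\lceil\log_2(1/\tau)\rceil,$$

which gives $N\le N_0$. By (5.1), $\lambda_{L-1}=(\mu/\eta)2^{j-\ell-3s-3}\ge2/\tau$. Finally, by Theorem 4.2 each subdiagonal entry is $1$, $1/2$ or $1/4$, while $\|A\|\le6$. ∎

Appending an identity block to $A$ and zeros to $b$ extends part (a) to every $N\ge30$.

### 5.2. Sharpness.

Consider now an arbitrary nonsingular system, with all quantities scaled for the analysis so that $\|A\|=\|b\|=1$. Put $X_n\equiv[b,A\bar V_n]$ and $R_n\equiv[\bar\rho_0e_1,\bar H_{n+1,n}]$. We use the following standard results, in which $\delta\equiv P(N)\varepsilon$ is assumed small and $P$ is a polynomial of low degree. See [1], [7, Chapters 8 and 19], and, for their application to GMRES, [4, 10].

* **(S1)** The basis vectors have norms within $\delta$ of one, $\|X_n-\bar V_{n+1}R_n\|\le\delta$, and $\big|\|X_nw\|-\|R_nw\|\big|\le\delta\|w\|$ for all $w$. For the Householder implementation, in addition, $\sigma_{min}(\bar V_n)\ge1/2$ for all $n\le N$.
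* **(S2)** There is a matrix $\tilde R_n=[\tilde h,\tilde H]$ with $\|\tilde R_n-R_n\|\le\delta$ such that $\bar y_n$ and $\bar\rho_n$ are the exact solution and residual norm of the least squares problem $\tilde Hy\approx\tilde h$. The $i$-th diagonal entry of the triangular factor of $\tilde H$ is at least $|\bar h_{i+1,i}|/2$ in modulus.
* **(S3)** $\|\bar x_n-\bar V_n\bar y_n\|\le\delta\|\bar y_n\|$.

The last statement in (S2) holds because the computed diagonal entry is the rounded norm of a pair containing $\bar h_{i+1,i}$, and back substitution has a small componentwise backward error.

**THEOREM 5.3.** *Let $\kappa\equiv\kappa(A)$, and suppose that $40\delta\kappa\le1$.*

(i) *The Householder implementation satisfies $\chi(\bar x_n)\le\bar\rho_n/\|b\|+9\delta$ at every step.*

(ii) *If $40\delta\kappa\le\tau\le1$, then MGS-GMRES stops by (1.2) at a step $n\le N$, and $\|b-A\bar x_n\|\le2\tau\|b\|$.*

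(iii) *Let $k$ be the stopping step for $\tau=40\delta\kappa$. If MGS-GMRES is continued to a step $n\le N$, and $\bar h_{i+1,i}\ge\vartheta\|A\|$ for $k<i\le n$ with some $0<\vartheta\le1$, then*

$$\|b-A\bar x_n\|/\|b\|\le60\,\delta\kappa+432\,(\delta\kappa)^2(7/\vartheta)^{n-k}.$$

*Proof.* From (S1)–(S3),

$$\|b-A\bar x_n\|\le\bar\rho_n+3\delta(1+\|\bar y_n\|). \tag{5.5}$$

For the Householder implementation $\|\bar y_n\|\le3\|\bar x_n\|$, and (i) follows.

For (ii), suppose that $\sigma_{min}(\bar V_n)\ge1/2$, which is true for $n=1$. Then $\sigma_{min}(\tilde H)\ge1/(2\kappa)-2\delta\ge0.45/\kappa$, and $\|\bar y_n\|\le3\kappa$. If $\bar\rho_n\le\tau$, then (5.5) gives the assertion. Otherwise let $r\equiv\tilde h-\tilde H\bar y_n$. Multiplying out shows that

$$\tilde R_n^{-1}=\begin{bmatrix}0\\ \tilde H^\dagger\end{bmatrix}+\begin{bmatrix}1\\ -\bar y_n\end{bmatrix}\frac{r^T}{\|r\|^2};$$

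the first row of this identity is [9, Theorem 2.1]. Thus $\|\tilde R_n^{-1}\|\le7\kappa/\tau$, and $\sigma_{min}(R_n)\ge4\delta$. By (S1),

$$\|\bar V_{n+1}R_nw\|\ge\|R_nw\|-2\delta\|w\|\ge\tfrac12\|R_nw\|$$

for all $w$. So $\bar V_{n+1}$ has full column rank and $\sigma_{min}(\bar V_{n+1})\ge1/2$. This is impossible for $n=N$, which proves (ii).

For (iii), let $T_i$ be the leading $i$-by-$i$ block of the triangular factor of $\tilde H$ at step $n$. As above, $\|T_k^{-1}\|\le3\kappa$. The columns of $T_n$ have norm at most two. If $i>k$ and $\|T_{i-1}^{-1}\|\le B$ with $B\ge1$, then the formula for the inverse of a bordered triangular matrix gives

$$\|T_i^{-1}\|\le B+2(2B+1)/\vartheta\le7B/\vartheta.$$

Hence $\|T_n^{-1}\|\le3\kappa(7/\vartheta)^{n-k}$. In the problem (S2) of step $n$, the vector $\bar y_k$ extended by zeros has residual norm at most $\bar\rho_k+2\delta(1+3\kappa)\le48\delta\kappa$. Therefore $\bar\rho_n\le48\delta\kappa$ and $\|\bar y_n\|\le3\kappa+48\delta\kappa\|T_n^{-1}\|$. Substitution in (5.5) finishes the proof. ∎

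Parts (i) and (ii) are essentially known from [4, 6, 9]. We have proved them in this form to allow a direct comparison with Theorem 5.2. Consider all systems of order $N\ge30$ with $\kappa(A)\le\kappa_0$, where $\kappa_0\ge120$, and let $\tau\le1/32$. The relative residual returned by MGS-GMRES is

$$\text{at most }2\tau\quad\text{if }\ \tau\ge40P(N)\,\varepsilon\kappa_0,\qquad\qquad \text{unbounded over the class}\quad\text{if }\ \tau\le\varepsilon\kappa_0/7680.$$

*The level $\varepsilon\kappa(A)$ is thus the true threshold, up to a factor depending only on $N$.*

Part (iii) shows that the divergence in Theorem 5.2(b) is about as fast as possible. For $\tau=\varepsilon/32$ that example has $\kappa(A)\le120$ and $\vartheta=1/24$, and it reaches the relative residual $M$ within $18t+12\log_2M+210$ steps. If $t\ge28$ and $P(N)\le\varepsilon^{-1/2}$, then by (iii) every system with these bounds on $\kappa(A)$ and $\vartheta$ needs at least $(t+\log_2M-24)/8$ steps to reach that residual after converging.

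### 5.3. An example in double precision.

Take $t=53$ and $\tau=10^{-10}$. Use the system of order 30 from Theorem 5.2(a), with

$$\eta=2^{-57},\qquad \mu=2^{-25},\qquad \theta=2^{-70},\qquad \omega_5=2^{-314}.$$

Then $K=2^{13}$ and $\kappa(A)<4.1\times10^9$. All nonzero intermediate results lie between $2^{-1000}$ and $2^{300}$ in modulus, so the exponent range of IEEE double precision suffices. The following values are consequences of Theorems 4.3 and 5.1, not results of a machine run.

| step $n$ | $\bar\rho_n/\Vert b\Vert$ | true accuracy |
|---|---|---|
| 12 | $\approx2.3\times10^{-10}$ | backward error $<4\times10^{-14}$ |
| 28 | $\approx5.4\times10^{-20}$ | relative residual $>6\times10^9$, relative error $>400$ |

From step 12 to step 27 the Arnoldi residual norm stays at about $2.3\tau$. At step 28 the method reports convergence.

## 6. Conclusions.

MGS-GMRES passes through a backward stable iterate, but in the worst case it does not keep that accuracy. Once the computed basis has lost its linear independence, the Arnoldi residual may resume its decrease while the true residual diverges. This can happen for a well-conditioned matrix and without a near breakdown. The existence statement in [10] therefore cannot be extended to all later steps, or to the step selected by (1.2). In [9] the advantage of classical GMRES over simpler GMRES is established while the Arnoldi vectors remain linearly independent, and this restriction cannot be removed.

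Our examples are highly structured. They do not indicate how often the effect occurs in practice, and we have not analyzed other orders of summation. They do show that for tolerances below the level $\varepsilon\kappa(A)$ a guarantee requires more than MGS-GMRES with the test (1.2), for instance a check of the true residual or an orthogonalization that keeps the basis well conditioned.

## REFERENCES

[1] Å. Björck and C. C. Paige, *Loss and recapture of orthogonality in the modified Gram-Schmidt algorithm*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 176–190.

[2] A. Buttari, N. J. Higham, T. Mary, and B. Vieublé, *A modular framework for the backward error analysis of GMRES*, preprint, 2024.

[3] E. Carson, J. Liesen, and Z. Strakoš, *Towards understanding CG and GMRES through examples*, Linear Algebra Appl., 692 (2024), pp. 241–291.

[4] J. Drkošová, A. Greenbaum, M. Rozložník, and Z. Strakoš, *Numerical stability of GMRES*, BIT, 35 (1995), pp. 309–330.

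[5] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[6] A. Greenbaum, M. Rozložník, and Z. Strakoš, *Numerical behaviour of the modified Gram-Schmidt GMRES implementation*, BIT, 37 (1997), pp. 706–719.

[7] N. J. Higham, *Accuracy and stability of numerical algorithms*, 2nd ed., SIAM, Philadelphia, PA, 2002.

[8] P. Jiránek, M. Rozložník, and M. H. Gutknecht, *How to make simpler GMRES and GCR more stable*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1483–1499.

[9] J. Liesen, M. Rozložník, and Z. Strakoš, *On convergence and implementation of minimal residual Krylov subspace methods for unsymmetric linear systems*, preprint. Revised as *Least squares residuals and minimal residual methods*, SIAM J. Sci. Comput., 23 (2002), pp. 1503–1525. Our citations use the numbering of the preprint.

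[10] C. C. Paige, M. Rozložník, and Z. Strakoš, *Modified Gram-Schmidt (MGS), least squares, and backward stability of MGS-GMRES*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 264–284.

[11] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[12] M. Sinha, *Finite-precision symmetric Krylov methods: Exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066, 2026.

[13] W. P. Su, J. R. Schrieffer, and A. J. Heeger, *Solitons in polyacetylene*, Phys. Rev. Lett., 42 (1979), pp. 1698–1701.

[14] S. Thomas, E. Carson, M. Rozložník, A. Carr, and K. Świrydowicz, *Iterated Gauss-Seidel GMRES*, arXiv:2205.07805, 2022.

[15] H. F. Walker, *Implementation of the GMRES method using Householder transformations*, SIAM J. Sci. Stat. Comput., 9 (1988), pp. 152–163.

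[16] H. F. Walker and L. Zhou, *A simpler GMRES*, Numer. Linear Algebra Appl., 1 (1994), pp. 571–581.

## 7. Appendix.

The following implementation of MGS-GMRES is the one analyzed above.

$\rho_0=(b^Tb)^{1/2},\quad v_1=b/\rho_0,\quad \zeta_1=\rho_0$

For $n=1,2,\dots$

1. Set $w=Av_n$.
2. For $i=1,\dots,n$: set $h_{i,n}=v_i^Tw$ and $w\leftarrow w-h_{i,n}v_i$.
3. Set $h_{n+1,n}=(w^Tw)^{1/2}$ and $v_{n+1}=w/h_{n+1,n}$.
4. Set $u=(h_{1,n},\dots,h_{n+1,n})^T$. For $i=1,\dots,n-1$: set $(u_i,u_{i+1})\leftarrow(C_iu_i+S_iu_{i+1},\,-S_iu_i+C_iu_{i+1})$.
5. Set $T_{i,n}=u_i$ for $i<n$, $\ T_{n,n}=(u_n^2+u_{n+1}^2)^{1/2}$, $\ C_n=u_n/T_{n,n}$, $\ S_n=u_{n+1}/T_{n,n}$.
6. Set $(\zeta_n,\zeta_{n+1})\leftarrow(C_n\zeta_n,\,-S_n\zeta_n)$ and $\rho_n=|\zeta_{n+1}|$.
7. If the iterate is required, solve $Ty_n=(\zeta_1,\dots,\zeta_n)^T$ by back substitution and set $x_n=V_ny_n$.
8. If $\rho_n\le\tau\rho_0$, return $x_n$.
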